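# On the modulus of continuity of weak Pareto solution maps under almost every linear perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nghi, Kien and Tuyen proved that an asymptotic condition makes the weak Pareto solution map upper semicontinuous under independent linear perturbations of the objectives. We show how far this can be strengthened at almost every perturbation. Suppose there are $m$ objectives and $n$ variables, and let $\kappa=\min\{m,n\}$. For lower semicontinuous, robustly quasiconvex objectives on a closed convex set, their condition gives the pointwise Hausdorff modulus of continuity $(\delta\log^\beta(1/\delta))^{1/\kappa}$ at almost every small parameter, for each $\beta>1$. For all $m,n\ge2$ we construct an unconstrained convex problem satisfying the condition for which the modulus with $\beta=1$ fails at almost every small parameter. Thus, for $m,n\ge 2$, both the Hölder exponent and the power of the logarithm are sharp.

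**Mathematics Subject Classification** 90C29 · 90C31 · 90C26 · 49J53 · 52A20

## 1 Introduction

The objectives of a vector optimization problem are seldom known exactly, so one wants to know how far the solutions move when the objectives change. Let $X\subset\mathbb R^n$ be nonempty and closed, and let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ be lower semicontinuous. For $u=(u_1,\dots,u_m)\in\mathbb R^{m\times n}$, consider
$$\mathrm{Min}_{\mathbb R^m_+}\{f^u(x):x\in X\},\qquad f_i^u(x):=f_i(x)-\langle u_i,x\rangle. \tag{VP$_u$}$$
Denote its weak Pareto solution set by $\mathrm{Sol}^w(u)$.

Under a condition on the asymptotic cone of $X$ and the asymptotic functions of the $f_i$, Nghi, Kien and Tuyen [1, Theorems 4.1 and 4.2] showed that $\mathrm{Sol}^w$ is upper semicontinuous at $0$. It is also lower semicontinuous there if $\mathrm{Sol}^w(0)$ is a singleton. They introduced robustly quasiconvex vector functions and proved analogous statements for them [1, Propositions 5.1 and 5.2]. These results give no rate.

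Hölder estimates are known under additional growth hypotheses [2,3] and for polynomial data that are nondegenerate at infinity [4]. Generic continuity is known in the sense of Baire category [5] and for semialgebraic maps [6]. Generic linear perturbations of smooth strongly convex problems are studied in [7]. None of these works gives a rate at almost every parameter for general convex data.

For one objective, such a rate is classical. The set $\mathrm{Sol}^w(u)$ lies in the subdifferential of a convex conjugate, which is differentiable almost everywhere by the theorems of Alexandrov and Mignot [8]. Hence the solution map is pointwise Lipschitz at almost every small $u$. See [9] for related generic properties.

For several objectives, the difficulty is that a whole family of scalarized problems must be controlled at once. Put
$$\kappa:=\min\{m,n\},\qquad \omega_\beta(\delta):=\big(\delta\log^\beta(1/\delta)\big)^{1/\kappa}.$$
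We prove two results.

- In the robustly quasiconvex setting of [1, Proposition 5.1], $\mathrm{Sol}^w$ has pointwise Hausdorff modulus $\omega_\beta$ at almost every small $u$, for each $\beta>1$. The objectives need not be continuous, and the solution set need not be a singleton.
- Our main result is the matching lower bound. For all $m,n\ge2$ there is a convex problem in this class for which $\omega_1$ fails at almost every small $u$, as a modulus of both upper and lower semicontinuity. In particular, the Hölder exponent $1/\kappa$ is not attained, in contrast with the scalar case.

The first result builds on the theorem of Ewald, Larman and Rogers [10] on directions of segments in the boundary of a convex body, which Fu, Pokorný and Rataj [11] sharpened to a Minkowski content estimate. For convex data, almost everywhere continuity without a rate can be deduced from [10]. The second result combines a multiscale construction with the energy method from Kaufman's proof of Marstrand's projection theorem [12].

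Section 2 contains definitions and two lemmas. Sections 3 and 4 prove the upper and lower estimates. Section 5 states what remains open.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(x,r)$ for an open ball, and $\|u\|:=\max_i\|u_i\|$ for parameters. The outer Lebesgue measure of $A$ is $|A|$, and $\mathbf 1:=(1,\dots,1)$. The relations $\le$ and $<$ between vectors are componentwise. Thus $x\in\mathrm{Sol}^w(u)$ means that $x\in X$ and no $p\in X$ satisfies $f^u(p)<f^u(x)$. Set
$$\mathrm{exc}(A,B):=\sup_{a\in A}\mathrm{dist}(a,B),\qquad d_H(A,B):=\max\{\mathrm{exc}(A,B),\mathrm{exc}(B,A)\}.$$

**Definition 2.1** (see [1,13,14]). Let $\varphi:\mathbb R^n\to\mathbb R$ and $\alpha>0$.

(i) $\varphi$ is *$\alpha$-robustly quasiconvex* if $\varphi-\langle a,\cdot\rangle$ is quasiconvex whenever $\|a\|<\alpha$.

(ii) $X^\infty$ is the set of limits of sequences $x_k/t_k$ with $x_k\in X$ and $t_k\to\infty$.

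(iii) $\mathcal K(\varphi)$ is the set of $d$ with $\liminf_{t\to\infty,\,d'\to d}\varphi(td')/t\le0$. The set $\mathcal K_q(\varphi)$ consists of those $d$ with $\varphi(x+td)\le\varphi(x)$ for all $x\in\mathbb R^n$ and $t>0$.

The two asymptotic conditions of [1] are
$$X^\infty\cap\bigcup_i\mathcal K(f_i)=\{0\} \tag{1}$$
and
$$X^\infty\cap\bigcup_i\mathcal K_q(f_i)=\{0\}. \tag{2}$$
Since $\mathcal K_q\subset\mathcal K$, condition (1) implies (2). The hypotheses of [1, Proposition 5.1] are the following.

**(A)** The set $X$ is nonempty, closed and convex. Each $f_i:\mathbb R^n\to\mathbb R$ is lower semicontinuous and $\alpha$-robustly quasiconvex for some $\alpha>0$. Condition (2) holds.

**Lemma 2.1.** *Under* (A) *there are $\varepsilon\in(0,\alpha)$ and $R>0$ such that, whenever $\|u\|\le\varepsilon$:*

*(a) For each $z\in\mathbb R^m$, the function $\max_i(f_i^u-z_i)$ attains its minimum on $X$, and all its minimizers belong to $\mathrm{Sol}^w(u)$.*

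*(b) $\mathrm{Sol}^w(u)\subset Y:=X\cap[-R,R]^n$.*

*Moreover, $f$ is bounded on $Y$.*

*Proof.* On a cube, $f_i$ is bounded below by lower semicontinuity and above by its largest value at a vertex.

We claim that $f_i(x)\ge c_0\|x\|-c_1$ on $X$ for some $c_0>0$ and $c_1\in\mathbb R$. Otherwise there are $x_k\in X$ with $\|x_k\|\to\infty$, $\limsup f_i(x_k)/\|x_k\|\le0$ and $x_k/\|x_k\|\to d\in X^\infty$. For $0<\eta<\alpha$, the quasiconvex function $f_i-\eta\langle d,\cdot\rangle$ tends to $-\infty$ along $x_k$. Evaluating it at $y+t(x_k-y)/\|x_k\|$ and using lower semicontinuity gives
$$f_i(y+td)\le f_i(y)+\eta t\qquad(y\in\mathbb R^n,\ t>0).$$
Letting $\eta\to0$ yields $d\in\mathcal K_q(f_i)$, contrary to (2).

Take $\varepsilon<\min\{\alpha,c_0\}$. The functions $f_i^u$ are then coercive on $X$, uniformly in $u$, and (a) follows. For (b), fix $x_0\in X$ and note that each weak Pareto solution $x$ satisfies $f_i^u(x)\le f_i^u(x_0)$ for some $i$. ∎

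The next lemma is a quantitative form of the covering argument of [10]; see also [11,15]. We prove the version we need.

**Lemma 2.2.** *Let $D\subset\mathbb R^\kappa$ be a compact convex set contained in a cube of side $L$, and let $t>0$. Let $\mathcal P\subset\mathbb R^\kappa\times\mathbb R^\kappa$ satisfy*
$$\frac{a+b'}2\in D,\qquad \frac{a+b}2-t\mathbf 1\notin D+\mathbb R^\kappa_+\qquad\text{for all }(a,b),(a',b')\in\mathcal P.$$
*Then $|\{b-a:(a,b)\in\mathcal P\}|\le C_\kappa\,t(L+t)^{\kappa-1}$.*

*Proof.* Put $G:=D-t\mathbf 1+\mathbb R^\kappa_+$. For $c\in G$, let $M(c):=(G-c)\cap(c-G)$ be the Macbeath region, translated to the origin. If $p=c+\theta e$ with $e\in M(c)$ and $0\le\theta<1$, then
$$(1-\theta)M(c)\subset M(p)\subset(1+\theta)M(c). \tag{3}$$
This follows from the identities
$$p\pm(1-\theta)y=\theta(c+e)+(1-\theta)(c\pm y),\qquad c\pm\frac y{1+\theta}=\frac{(p\pm y)+\theta(c-e)}{1+\theta}.$$

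Let $c=(a+b)/2$ with $(a,b)\in\mathcal P$. Then $[-t,t]^\kappa\subset M(c)\subset[-L-t,L+t]^\kappa$ and $c-2t\mathbf 1\notin G$. For $y\in M(c)$ we have $c+y-4t\mathbf 1\notin G$, because the midpoint of this point and $c-y\in G$ is $c-2t\mathbf 1$. Hence all the sets $c+M(c)$ lie in the intersection $\Sigma$ of $G\setminus(G+4t\mathbf 1)$ with a fixed cube of side $3L+2t$. Integration along lines parallel to $\mathbf 1$ gives $|\Sigma|\le C_\kappa t(L+t)^{\kappa-1}$.

Choose a maximal family of pairs $(a_j,b_j)\in\mathcal P$, with midpoints $c_j$, for which the sets $c_j+\frac15M(c_j)$ are disjoint. This family is finite. For any $(a,b)\in\mathcal P$ with midpoint $c$, the set $c+\frac15M(c)$ meets some $c_j+\frac15M(c_j)$. By (3), $M(c)\subset\frac32M(c_j)$, so $c-c_j\in\frac12M(c_j)$. Applying (3) again gives $M(\frac{c+c_j}2)\subset\frac54M(c_j)$.

The points $(a_j+b)/2$ and $(a+b_j)/2$ lie in $G$ and have midpoint $(c+c_j)/2$. Therefore $b-a\in b_j-a_j+5M(c_j)$. The measure in question is thus at most $5^\kappa\sum_j|M(c_j)|\le25^\kappa|\Sigma|$. ∎

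## 3 The upper estimate in the robustly quasiconvex case

With $\varepsilon$ as in Lemma 2.1, put $U:=\{u:\|u\|\le\varepsilon\}$ and
$$\mathrm{osc}(u,\delta):=\sup\{d_H(\mathrm{Sol}^w(u),\mathrm{Sol}^w(v)):v\in U,\ \|v-u\|\le\delta\}.$$

**Theorem 3.1.** *Assume* (A). *Then the following statements hold.*

*(a) There is $C>0$ such that $|\{u\in U:\mathrm{osc}(u,\delta)>r\}|\le C\delta/r^\kappa$ for all $\delta,r>0$.*

*(b) For almost every $u\in U$ and every $\beta>1$,*
$$d_H(\mathrm{Sol}^w(u),\mathrm{Sol}^w(v))=o\big(\omega_\beta(\|v-u\|)\big)\quad\text{as }v\to u.$$

*Proof.* Constants may depend on the problem, on $\varepsilon$ and on $R$. For $s,t>0$, let $\mathcal B(s,t)$ be the set of $u\in U$ for which there are $x,y\in Y$ and $z\in\mathbb R^m$ with
$$\|x-y\|\ge s,\qquad f^u(x),f^u(y)\le z,\qquad \{p\in Y:f^u(p)<z-t\mathbf 1\}=\emptyset. \tag{4}$$

**Claim 1.** *We have $|\mathcal B(s,t)|\le Ct/s^{\kappa+1}$.*

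Put $\rho:=s/(3\sqrt n)$. We may assume that $s\le2R\sqrt n$ and $t\le\rho$, since the claim is otherwise trivial.

*Reduction to $\kappa$ objectives.* Suppose (4) holds. Some coordinate satisfies $|x_l-y_l|\ge3\rho$. Hence $[x,y]$ contains points $a,b$ with $a_l=(k-1)\rho$ and $b_l=(k+1)\rho$ for an integer $k$. By quasiconvexity, $f^u(a),f^u(b)\le z$.

Apply Helly's theorem in the hyperplane $\{p_l=k\rho\}$, which has dimension $n-1$. It gives a set $J$ of $\kappa$ indices such that
$$f^u_J(a),f^u_J(b)\le z_J,\qquad\{p\in Y:p_l=k\rho,\ f_J^u(p)<z_J-t\mathbf 1\}=\emptyset. \tag{5}$$
We may lower $z_J$ to the componentwise maximum of $f^u_J(a)$ and $f^u_J(b)$. Thus we may require $z_J$ to lie in a fixed compact set.

There are $O(1/\rho)$ triples $(l,k,J)$. For each of them, the parameters $u\in U$ admitting such $a,b,z_J$ form a compact set, by lower semicontinuity. Fix a triple, and fix all entries of $u$ except $w:=(u_{il})_{i\in J}\in\mathbb R^\kappa$. By Fubini's theorem, it suffices to show that the admissible $w$ have measure $O(t/\rho^\kappa)$.

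Write $f_J^u(x)=F(x)-x_lw$, where $F$ does not depend on $w$. Consider the closed set
$$K:=\{(\tau,\xi)\in\mathbb R\times\mathbb R^\kappa:\ F(x)\le\xi\text{ for some }x\in Y\text{ with }x_l=k\rho+\tau\}.$$
Its slices $K_\tau$ satisfy $K_\tau+\mathbb R^\kappa_+=K_\tau$. For admissible $w$, put $c:=z_J+k\rho w$. By (5) and quasiconvexity,
$$c-\rho w\in K_{-\rho},\qquad c+\rho w\in K_\rho,\qquad c\in K_0,\qquad c-2t\mathbf 1\notin K_0. \tag{6}$$

*Localization.* Let $\eta:=(\alpha-\varepsilon)/5$. Divide the pairs $(c,w)$ into classes, using a grid of side $\eta\rho$ for $c$ and a grid of side $\eta$ for $w$.

By (6), two of the vectors $c,c'$ cannot satisfy $c'\ge c+2t\mathbf 1$. Since $t\le\rho$, these vectors occupy $O(1)$ cubes in each diagonal chain $\{Q+j\eta\rho\mathbf 1:j\in\mathbb Z\}$. They also lie in a fixed bounded set, so there are $O(\rho^{1-\kappa})$ classes. It remains to bound the measure of the $w$ in one class by $O(t/\rho)$.

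*Convexification within a class.* Fix a pair $(c^0,w^0)$ in the class. Let $A_\pm$ be the set of all $c\pm\rho w$ from the class. Both $\{-\rho\}\times A_-$ and $\{\rho\}\times A_+$ lie in the convex tube
$$\mathcal T:=\{(\tau,\xi):\|\xi-c^0-\tau w^0\|_\infty\le2\eta\rho\}.$$

Suppose two points of $K\cap\mathcal T$ have first coordinates differing by at least $\rho$. The segment between them has direction $(1,w')$ with $\|w'-w^0\|_\infty\le4\eta<\alpha-\varepsilon$. Robustness makes each component of $F(x)-x_lw'$ quasiconvex, so this segment lies in $K$.

Now take $N$ points of $\{-\rho\}\times A_-$ and $N$ points of $\{\rho\}\times A_+$, allowing repetitions. List them alternately and form the running averages. At every step, the first coordinates of the current average and the next point differ by at least $\rho$. Hence all these averages lie in $K$. Passing to limits gives
$$D:=\tfrac12\big(\overline{\mathrm{conv}}\,A_-+\overline{\mathrm{conv}}\,A_+\big)\subset K_0.$$

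By (6), Lemma 2.2 applies to the pairs $(c-\rho w,c+\rho w)$, with $L=4\eta\rho$ and with $2t$ in place of $t$. The vectors $2\rho w$ therefore have measure $O(t\rho^{\kappa-1})$. This proves Claim 1.

**Claim 2.** *If $\mathrm{osc}(u,\delta)>r$, then $u\in\mathcal B(s,\delta s)$ for some $s>r$.*

Choose $v\in U$ with $\|v-u\|\le\delta$ and $d_H(\mathrm{Sol}^w(u),\mathrm{Sol}^w(v))>r$.

*Case 1.* Some $x\in\mathrm{Sol}^w(u)$ has distance greater than $r$ from $\mathrm{Sol}^w(v)$. Lemma 2.1(a) gives $y\in\mathrm{Sol}^w(v)$ with $f^v(y)\le f^v(x)$. Put $s:=\|x-y\|>r$. Then (4) holds with $t=\delta s$ and $z=f^u(x)+\delta s\mathbf 1$.

*Case 2.* Some $x\in\mathrm{Sol}^w(v)$ has distance greater than $r$ from $\mathrm{Sol}^w(u)$. Put $z:=f^u(x)$, and let $y$ minimize $\max_i(f_i^u-z_i)$ on $X$. Then $f^u(y)\le z$ and $s:=\|x-y\|>r$. Some index satisfies $f_i^v(y)\ge f_i^v(x)$, so the minimum is at least $-\delta s$. Again (4) holds with $t=\delta s$.

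The two claims give
$$|\{u\in U:\mathrm{osc}(u,\delta)>r\}|\le\sum_{j\ge0}|\mathcal B(2^jr,2^{j+1}r\delta)|\le C\delta/r^\kappa,$$
which is (a).

For (b), apply (a) with $\delta=2^{-j}$ and $r=(j^{\beta'}2^{-j})^{1/\kappa}$, where $\beta'>1$ is rational. The exceptional measures are summable in $j$. The Borel–Cantelli lemma and the monotonicity of $\mathrm{osc}(u,\cdot)$ give $\mathrm{osc}(u,\delta)=O(\omega_{\beta'}(\delta))$ for almost every $u$. Take $\beta'<\beta$. ∎

**Remark 3.1.** Under (A), lower semicontinuity therefore holds at almost every small parameter without the singleton hypothesis of [1, Proposition 5.2]. Part (a) contains no logarithm. The logarithm in (b) comes from adding the exceptional sets over all scales, and the next section shows that this loss cannot be avoided when $\kappa\ge2$.

## 4 The lower estimate in the convex case

Throughout this section $\kappa\ge2$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^\kappa$, and let $\mu$ be the product of $\gamma$ with Lebesgue measure on $\mathbb R$. A pair $(\nu,\ell)$ represents the hyperplane $\{\langle\nu,\cdot\rangle=\ell\}$. We use the set
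$$H:=\Big\{(\nu,\ell):\tfrac12<\|\nu\|<1,\ \ |\ell|+\sum_{i<\kappa}|\nu_i|<\nu_\kappa\Big\},$$
which has finite measure. For large integers $k$, put
$$h_k:=(k!)^{-20},\qquad\lambda_k:=\frac1{k\log k\,\log\log k},\qquad\delta_k:=\lambda_kh_k^\kappa.$$
Since $\log(1/\delta_k)=O(k\log k)$,
$$\sum_k\lambda_k=\infty\qquad\text{and}\qquad\frac{h_k}{\omega_1(8\delta_k)}\to\infty. \tag{7}$$

**Definition 4.1.** Let $g:\mathbb R^\kappa\to\mathbb R$ be convex. A ball $\mathbb B(x_0,h_k/4)$ is a *valley of order $k$* for $g$, with direction $\nu$ and bottom $b$, if:

(i) $\langle\nabla g,\nu\rangle\ge b-\delta_k$ almost everywhere in the ball;

(ii) for each $\ell'\in[b+\delta_k,b+3\delta_k]$, there are $y\in\mathbb B(x_0,h_k/8)$ and $p\in\partial g(y)$ with $\langle p,\nu\rangle=\ell'$.

A valley will move the solution set by about $h_k$ under a perturbation of size about $\delta_k$. Valleys of one order affect only a proportion $O(\lambda_k)$ of the parameters. We therefore nest valleys of many orders and show that they affect almost independent sets of parameters.

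**Lemma 4.1.** *Let $b,b':\mathbb R^\kappa\to\mathbb R$ be continuous and let $J,J'$ be intervals. Suppose that $\mathrm{Lip}(b-b'-\langle d,\cdot\rangle)\le\theta\|d\|$, where $d\ne0$ and $0\le\theta<1$. Then*
$$\mu\{(\nu,\ell):\ell-b(\nu)\in J,\ \ell-b'(\nu)\in J'\}\le\frac{|J|\,|J'|}{\sqrt{2\pi}\,(1-\theta)\|d\|}.$$

*Proof.* The left side equals $\int_J\gamma\{b-b'\in J'-s\}\,ds$. On each line parallel to $d$, the function $b-b'$ increases at rate at least $(1-\theta)\|d\|$. The conditional Gaussian density on that line is at most $1/\sqrt{2\pi}$. ∎

**Proposition 4.1.** *Let $\Omega=\Omega'\times(-1,1)$, where $\Omega'\subset(-1,1)^{\kappa-1}$ is a nonempty open box. Let $\sigma\in\{-1,1\}$ and $\eta>0$. There are a convex function $g:\mathbb R^\kappa\to\mathbb R$ and a measurable set $W\subset H$ such that:*

*(a) $\mathrm{Lip}(g-\frac12\|\cdot\|^2)\le\eta$ and $\mu(H\setminus W)\le\eta$.*

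*(b) For each $(\nu,\ell)\in W$, the box $\Omega$ contains a valley for $g$ with direction $\nu$ and order $k\ge1/\eta$, whose bottom $b$ satisfies $2\delta_k<\sigma(b-\ell)<3\delta_k$.*

*Proof.* Let $k_0\ge1/\eta$ be large. By (7), choose $k_1$ so that $\Lambda:=\sum_{k=k_0}^{k_1}\lambda_k\ge k_0$. Below, $C$ depends only on $\kappa$, and all limits are taken as $k_0\to\infty$.

*The function.* Let $V_k$ be a maximal $k^{-8}$-separated subset of the unit sphere. Put
$$N_k(y):=\max_{\zeta\in V_k}\langle\zeta,y\rangle,\qquad\Theta_k(y):=\max_{j\in\mathbb Z^\kappa}\Big[k^{-2}N_k(y-j)-\tfrac12\|y-j\|^2\Big].$$
The function $\Theta_k+\frac12\|\cdot\|^2$ is a maximum of convex functions. Only indices with $\|y-j\|\le C$ can attain the maximum, so $\mathrm{Lip}\,\Theta_k\le C$.

If $y=j+\xi$ with $\|\xi\|_\infty<\frac12-k^{-2}$, the maximum is attained at $j$. Indeed, for $j'\in\mathbb Z^\kappa$,
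$$\tfrac12\|\xi-j'\|^2-\tfrac12\|\xi\|^2\ge k^{-2}\|j'\|^2\ge k^{-2}\big(N_k(\xi-j')-N_k(\xi)\big).$$

Set $\tau_{k_0}:=1$ and $\tau_{k+1}:=k^{-2}h_k^{\kappa-1}$ for $k\ge k_0$. Define
$$g_{k_0}(x):=\tfrac12\|x\|^2,\qquad g_{k+1}(x):=g_k(x)+(\tau_k-\tau_{k+1})h_k^2\,\Theta_k(x/h_k),$$
and let $g:=g_{k_1+1}$. By induction, $g_k-\frac{\tau_k}2\|\cdot\|^2$ is convex. Also $\mathrm{Lip}(g_{k+1}-g_k)\le C\tau_kh_k$. Thus $g$ is convex, and $\mathrm{Lip}(g-\frac12\|\cdot\|^2)\le Ch_{k_0}\le\eta$.

Put $A_k:=k^{-2}(\tau_k-\tau_{k+1})h_k$. Since $\tau_k\ge k^{18}h_k^{\kappa-1}$,
$$\tfrac12k^{16}h_k^\kappa\le A_k\le k^{-2}\tau_kh_k. \tag{8}$$

*Cubes and sectors.* A cube of level $k$ is an open cube $Q$ of side $h_k$ with center $x_Q\in h_k\mathbb Z^\kappa$. For $\zeta\in V_k$, its *sector* $Q_\zeta$ consists of the points $x_Q+h_k\xi$ such that $\|\xi\|_\infty<\frac12-k^{-2}$ and $\zeta$ is the unique maximizer in $N_k(\xi)$.

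Let $\mathcal C_{k_0}$ consist of the cubes of level $k_0$ contained in $\Omega$. Let $\mathcal C_{k+1}$ consist of the cubes of level $k+1$ contained in a sector of a member of $\mathcal C_k$. From now on, all cubes belong to $\mathcal C:=\bigcup_{k=k_0}^{k_1}\mathcal C_k$.

The sectors of $Q\in\mathcal C_k$ fill a fraction $(1-2k^{-2})^\kappa$ of $Q$. Each is convex, has volume at most $Ck^{-8(\kappa-1)}h_k^\kappa$, and contains a ball of radius $k^{-8}h_k/20$. Shrinking a sector toward the center of this ball shows that the cubes of level $k+1$ inside it cover a fraction at least $1-Ck^{-12}$. Hence
$$\max_{k_0\le k\le k_1}\Big|\Omega\setminus\bigcup\mathcal C_k\Big|\to0. \tag{9}$$

By induction, each $Q\in\mathcal C_k$ has a vector $p_Q$ such that
$$\begin{aligned}\nabla g_k(x)&=p_Q+\tau_k(x-x_Q)&&\text{on }Q,\\ \nabla g_{k+1}(x)&=p_Q+A_k\zeta+\tau_{k+1}(x-x_Q)&&\text{on }Q_\zeta.\end{aligned} \tag{10}$$
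At level $k_0$ we have $p_Q=x_Q$. The last term in (10) and all later changes of the gradient have total size at most $Ck^{-2}h_k^\kappa=o(\delta_k)$. Therefore, at points of differentiability in $Q_\zeta$,
$$\|\nabla g_{k'}-p_Q-A_k\zeta\|\le\delta_k/2\qquad(k'>k). \tag{11}$$

Define
$$b_Q(\nu):=\langle p_Q,\nu\rangle+A_k\min_{\zeta\in V_k}\langle\zeta,\nu\rangle.$$
For $k'>k$ we have $A_{k'}\le\delta_k/2$. Thus (8) and (11) give, for cubes $P$,
$$\begin{aligned}\mathrm{Lip}\big(b_P-\langle p_Q+A_k\zeta,\cdot\rangle\big)&\le\delta_k&&\text{if }P\subset Q_\zeta,\\ \mathrm{Lip}\big(b_P-\langle p_Q,\cdot\rangle\big)&\le2A_k&&\text{if }P\subset Q.\end{aligned} \tag{12}$$

**Claim 1.** *If $Q\in\mathcal C_k$ and $\frac12<\|\nu\|<1$, then $\mathbb B(x_Q,h_k/4)$ is a valley of order $k$ for $g$, with direction $\nu$ and bottom $b_Q(\nu)$.*

The sectors cover this ball up to a null set, so (11) gives condition (i).

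Every sector meets $\mathbb B(x_Q,h_k/8)$. Consider the sectors that minimize and maximize $\langle\zeta,\nu\rangle$. By (8) and (11), they contain points $x^-,x^+$ of this smaller ball with
$$\langle\nabla g(x^-),\nu\rangle\le b_Q(\nu)+\delta_k,\qquad\langle\nabla g(x^+),\nu\rangle\ge b_Q(\nu)+3\delta_k.$$
The map $\partial g$ is upper semicontinuous with nonempty convex values, so $\partial g([x^-,x^+])$ is connected. This gives condition (ii).

For $Q\in\mathcal C_k$, write $\delta_Q:=\delta_k$ and put
$$E_Q:=\{(\nu,\ell):2\delta_Q<\sigma(b_Q(\nu)-\ell)<3\delta_Q\},\qquad Z:=\frac1\Lambda\sum_{Q\in\mathcal C}\chi_{E_Q}.$$
By Claim 1, the set $W:=H\cap\{Z>0\}$ satisfies (b). It remains to show that $\mu(H\setminus W)\to0$. We shall use
$$\mu(E_P)=\delta_P,\qquad\sum_{P\subset A}\delta_P\le\Lambda|A|\quad\text{for every measurable }A. \tag{13}$$

**Claim 2.** *We have*
$$\limsup\int Z^2\,d\mu\le\mathcal E:=\frac1{\sqrt{2\pi}}\iint_{\Omega\times\Omega}\frac{dx\,dx'}{\|x-x'\|}.$$

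The integral $\mathcal E$ is finite because $\kappa\ge2$. Expand $\int Z^2d\mu$ as $\Lambda^{-2}\sum_{P,P'}\mu(E_P\cap E_{P'})$. Every pair falls into one of five cases.

*Case 1: $P=P'$.* By (13), these terms contribute at most $|\Omega|/\Lambda\to0$.

*Case 2: one cube strictly contains the other.* Say $P\subset Q_\zeta$ with $Q\in\mathcal C_k$. A point of $E_P\cap E_Q$ satisfies $|b_P(\nu)-b_Q(\nu)|\le3\delta_k$. On the other hand, (12) and the maximality of $V_k$ give
$$b_P(\nu)-b_Q(\nu)\ge A_k\big(\langle\zeta,\nu\rangle+(1-k^{-8})\|\nu\|\big)-\delta_k\|\nu\|.$$
By (8), it follows that
$$\langle\zeta,\nu\rangle+\|\nu\|\le2k^{-8}\|\nu\|+6k^{-16}.$$
So either $\|\nu\|\le k^{-8}$, or $\nu/\|\nu\|$ lies within $4k^{-4}$ of $-\zeta$. As $\kappa\ge2$, these $\nu$ have Gaussian measure at most $Ck^{-4}$. Hence $\mu(E_P\cap E_Q)\le Ck^{-4}\delta_P$. By (13), the total contribution is at most $C|\Omega|\Lambda^{-1}\sum_{k\ge k_0}k^{-4}\to0$.

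*Case 3: $P\subset Q_\zeta$ and $P'\subset Q_{\zeta'}$, where $Q\in\mathcal C_k$ and $\zeta\ne\zeta'$.* Put $d:=A_k(\zeta-\zeta')$, so that $\|d\|\ge\frac12k^8h_k^\kappa$. By (12), Lemma 4.1 applies with $\theta=\frac12$. By (13), the contribution is at most
$$C\sum_k\sum_{Q\in\mathcal C_k}\frac{|Q|^2}{k^8h_k^\kappa}\le C|\Omega|\sum_{k\ge k_0}k^{-8}\to0.$$

*Case 4: $P\subset Q$ and $P'\subset Q'$, where $Q\ne Q'$ belong to $\mathcal C_{k+1}$ and lie in the same sector $T$ of level $k$.* By (10),
$$d:=p_Q-p_{Q'}=\tau_{k+1}(x_Q-x_{Q'}).$$
By (8) and (12), Lemma 4.1 applies with $\theta=4(k+1)^{-2}$. For $x\in Q$ and $x'\in Q'$ we have
$$\|x-x'\|\le(1+\sqrt\kappa)\|x_Q-x_{Q'}\|. \tag{14}$$
Thus the contribution of $T$ is at most
$$\frac C{\tau_{k+1}}\iint_{T\times T}\frac{dx\,dx'}{\|x-x'\|}\le\frac{C|T|^{2-1/\kappa}}{\tau_{k+1}}\le Ck^{-2}|T|.$$
The first inequality compares $T$ with a ball of the same volume centered at $x$. The second uses $|T|^{1-1/\kappa}\le Ck^{-4}h_k^{\kappa-1}$. Summing over $T$ and $k$ gives at most $C|\Omega|\sum_{k\ge k_0}k^{-2}\to0$.

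*Case 5: $P\subset Q$ and $P'\subset Q'$, where $Q\ne Q'$ belong to $\mathcal C_{k_0}$.* Apply Lemma 4.1 with $d=x_Q-x_{Q'}$ and $\theta=4k_0^{-2}$. The contribution is at most
$$\frac1{\sqrt{2\pi}\,(1-4k_0^{-2})}\sum_{Q\ne Q'}\frac{|Q|\,|Q'|}{\|x_Q-x_{Q'}\|}.$$
By (14) and dominated convergence, this tends to $\mathcal E$. Claim 2 follows.

For $\nu\ne0$, let $\varrho(\nu,\cdot)$ be the density of the image of Lebesgue measure on $\Omega$ under $x\mapsto\langle x,\nu\rangle$. Every hyperplane in $H$ meets the open box $\Omega$, so $\varrho>0$ almost everywhere on $H$.

**Claim 3.** *We have $Z\to\varrho$ in $L^2(\mu)$.*

By (12) at level $k_0$, we have $|\ell-\langle x,\nu\rangle|\le Ch_{k_0}(1+\|\nu\|)$ whenever $x\in P$ and $(\nu,\ell)\in E_P$. Since $\delta_P=\lambda_k|P|$ at level $k$, relation (9) gives
$$\int Z\phi\,d\mu\to\int\!\!\int_\Omega\phi(\nu,\langle x,\nu\rangle)\,dx\,d\gamma(\nu)=\int\varrho\phi\,d\mu$$
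for every continuous compactly supported $\phi$. By Claim 2, it follows that $\varrho\in L^2(\mu)$ and $Z\to\varrho$ weakly in $L^2(\mu)$.

For each $t>0$, the Cauchy–Schwarz inequality gives
$$\frac1{2t}\big|\{(x,x')\in\Omega^2:|\langle x-x',\nu\rangle|\le t\}\big|\le\int\varrho(\nu,\ell)^2\,d\ell.$$
Integrate in $\nu$ and let $t\to0$. Fatou's lemma yields $\mathcal E\le\int\varrho^2d\mu$. Hence $\limsup\|Z\|_{L^2}\le\|\varrho\|_{L^2}$, so the weak convergence is strong.

Claim 3 implies $\int_{\{Z=0\}}\varrho^2d\mu\to0$. Since $H$ has finite measure and $\varrho>0$ almost everywhere on it, $\mu(H\setminus W)\to0$. ∎

To remove the exceptional set, we use infinitely many boxes.

**Lemma 4.2.** *Let $\Omega_q:=(4^{-q},2\cdot4^{-q})\times(-1,1)^{\kappa-1}$ for $q\ge1$. There are numbers $\eta_q\in(0,1)$ with the following property. If $G_q:\mathbb R^\kappa\to\mathbb R$ are convex and $\mathrm{Lip}(G_q-\frac12\|\cdot\|^2)\le\eta_q$, then there is a convex $g:\mathbb R^\kappa\to\mathbb R$ such that $g-G_q$ is constant on each $\Omega_q$, and $g(x)=\frac12\|x\|^2$ for $\|x\|>\sqrt\kappa+1$.*

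*Proof.* Add $\Omega_0:=\{\|x\|>\sqrt\kappa+1\}$, $G_0:=\frac12\|\cdot\|^2$ and $\eta_0:=0$. Let $d_q>0$ be the smaller of $1$ and the distance from $\Omega_q$ to the union of the other sets. For $q\ge1$, put $\eta_q:=d_q^2/(8\sqrt\kappa)$ and normalize $G_q(0)=0$.

Let $g$ be the supremum of the affine functions
$$L(x)=G_q(y)+\langle p,x-y\rangle\qquad(q\ge0,\ y\in\Omega_q,\ p\in\partial G_q(y)).$$
Since $\|p-y\|\le\eta_q$,
$$L(x)\le\tfrac12\|x\|^2-\tfrac12\|x-y\|^2+\eta_q\big(\sqrt\kappa+\|x-y\|\big).$$
Thus $g$ is finite. If $x\in\Omega_{q'}$ with $q'\ne q$, then $\|x-y\|\ge\max\{d_q,d_{q'}\}$, and so
$$L(x)\le\tfrac12\|x\|^2-\tfrac14\|x-y\|^2\le G_{q'}(x).$$
Hence $g=G_{q'}$ on $\Omega_{q'}$. ∎

**Theorem 4.1.** *Let $m,n\ge2$ and $X=\mathbb R^n$. There are convex functions $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ satisfying* (1), *and hence* (A), *such that for almost every $u$ in a neighborhood of $0$:*

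*(a)* $\displaystyle\limsup_{v\to u}\frac{\mathrm{exc}(\mathrm{Sol}^w(v),\mathrm{Sol}^w(u))}{\omega_1(\|v-u\|)}=\infty$;

*(b)* $\displaystyle\limsup_{v\to u}\frac{\mathrm{exc}(\mathrm{Sol}^w(u),\mathrm{Sol}^w(v))}{\omega_1(\|v-u\|)}=\infty$.

*Proof.* Apply Proposition 4.1 to each $\Omega_q$, with $\sigma=(-1)^q$ and $\eta=\min\{\eta_q,2^{-q}\}$. Join the resulting functions by Lemma 4.2 to obtain $g$. By the Borel–Cantelli lemma, almost every $(\nu,\ell)\in H$ has the following property.

**(V)** For each $\sigma\in\{-1,1\}$, there are valleys for $g$ of arbitrarily large order $k$, with direction $\nu$, each contained in some $\Omega_q$ with $q\geq 1$, whose bottoms satisfy $2\delta_k<\sigma(b-\ell)<3\delta_k$.

Choose $a_1,\dots,a_\kappa\in\mathbb R^{\kappa-1}\times\{0\}$ to be the vertices of a simplex containing all points of that hyperplane of norm at most $\sqrt\kappa+3$. For $\kappa<i\le m$, put $a_i:=(0,\dots,0,-1)$. Writing $x=(y,y')\in\mathbb R^\kappa\times\mathbb R^{n-\kappa}$, define
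$$f_i(x):=g(y)-\langle a_i,y\rangle+\|y'\|^2.$$
These functions are convex and grow quadratically, so (1) holds.

Let $\bar u_i$ denote the first $\kappa$ coordinates of $u_i$. For small $u$, the points $a_i+\bar u_i$ with $i\le\kappa$ span a hyperplane $\{\langle\nu_0(u),\cdot\rangle=\ell_0(u)\}$. Here $\nu_0(u)$ is the unit normal close to $(0,\dots,0,1)$. On a sufficiently small neighborhood of $0$:

- the simplex with these vertices contains every point of the hyperplane of norm at most $\sqrt\kappa+2$;
- $\langle a_i+\bar u_i,\nu_0(u)\rangle\le\ell_0(u)$ for all $i\le m$;
- $(u,t)\mapsto t(\nu_0(u),\ell_0(u))$, for $\frac12<t<1$, is a smooth submersion into $H$.

The last assertion holds because the last coordinates of the $\kappa$ vertices serve as local coordinates for the hyperplane. Submersions pull null sets back to null sets. Hence, for almost every small $u$, some multiple $(\nu,\ell)=t(\nu_0(u),\ell_0(u))$ in $H$ has property (V).

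Fix such a $u$ and a valley $\mathbb B(y_0,h_k/4)$ from (V), with large order $k$ and bottom $b$. For $|s|\le4\delta_k$, put
$$u_i^s:=u_i+\big(s\nu/\|\nu\|^2,\,0\big).$$
Then $\|u^s-u\|\le8\delta_k\le1$, and $\langle a_i+\bar u_i^s,\nu\rangle\le\ell+s$ for every $i$.

**Claim 1.** *If $\ell+s<b-\delta_k$, then no $(y,y')\in\mathrm{Sol}^w(u^s)$ has $y\in\mathbb B(y_0,h_k/4)$.*

By Definition 4.1(i), Fubini's theorem and continuity,
$$g(y-\tau\nu)\le g(y)-\tau(b-\delta_k)$$
for every $y$ in this ball and all small $\tau>0$. Replacing $y$ by $y-\tau\nu$ therefore strictly decreases every component of $f^{u^s}$.

**Claim 2.** *If $b+\delta_k\le\ell+s\le b+3\delta_k$, then some $(y,y')\in\mathrm{Sol}^w(u^s)$ has $y\in\mathbb B(y_0,h_k/8)$.*

Definition 4.1(ii) gives such a $y$ and $p\in\partial g(y)$ with $\langle p,\nu\rangle=\ell+s$. Since $\|p\|\le\sqrt\kappa+1$, the point $p-s\nu/\|\nu\|^2$ lies in the simplex above. Thus $p=\sum_{i\le\kappa}\theta_i(a_i+\bar u_i^s)$, with $\theta_i\ge0$ and $\sum\theta_i=1$. For a suitable $y'$, the point $(y,y')$ minimizes $\sum\theta_if_i^{u^s}$. It is therefore a weak Pareto solution.

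If $\sigma=1$, Claim 1 applies at $s=0$ and Claim 2 at $s=4\delta_k$. Hence
$$\mathrm{exc}\big(\mathrm{Sol}^w(u^{4\delta_k}),\mathrm{Sol}^w(u)\big)\ge h_k/8.$$
If $\sigma=-1$, Claim 2 applies at $s=0$ and Claim 1 at $s=-4\delta_k$. Hence
$$\mathrm{exc}\big(\mathrm{Sol}^w(u),\mathrm{Sol}^w(u^{-4\delta_k})\big)\ge h_k/8.$$
Each inequality holds for arbitrarily large $k$. Since $\omega_1$ is increasing near $0$, both (a) and (b) follow from (7). ∎

Combining Theorems 3.1 and 4.1 gives the sharp statement.

**Corollary 4.1.** *Let $m,n\ge2$ and $\beta\in\mathbb R$. The following assertions are equivalent.*

*(a) For every problem with $m$ objectives and $n$ variables satisfying* (A), *at almost every sufficiently small $u$,*
$$d_H(\mathrm{Sol}^w(u),\mathrm{Sol}^w(v))=O\big(\omega_\beta(\|v-u\|)\big)\quad\text{as }v\to u.$$

*(b) $\beta>1$.*

## 5 Conclusions

For robustly quasiconvex problems satisfying (A), the semicontinuity results of [1] improve at almost every small parameter to the modulus $(\delta\log^\beta(1/\delta))^{1/\min\{m,n\}}$, for every $\beta>1$. When $m,n\ge2$, the value $\beta=1$ fails even for an unconstrained convex problem.

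We have not characterized all valid moduli between $\omega_1$ and the $\omega_\beta$ with $\beta>1$. The example is nonsmooth, so it leaves open better rates under smoothness assumptions. It also limits any improvement of the general nonconvex result [1, Theorem 4.1], but our upper estimate is proved only under (A).

## References

1. Nghi, T.V., Kien, L.N., Tuyen, N.V.: On the existence and the stability of solutions in nonconvex vector optimization. arXiv:2502.17974 (2025)
2. Bednarczuk, E.M.: Hölder-like properties of minimal points in vector optimization. Control Cybernet. 31(3) (2002)
3. Hu, X.-F., Xue, X.-W.: Upper Hölder continuity of parametric vector optimization problems. J. Inequal. Appl. 2016, 314 (2016)
4. Jiao, L., Lee, J.H., Pham, T.-S.: Pareto optimality under nondegeneracy at infinity. arXiv:2610.24983 (2026)
5. Yu, J.: Essential weak efficient solution in multiobjective optimization problems. J. Math. Anal. Appl. 166 (1992)
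6. Daniilidis, A., Pang, C.H.J.: Continuity of set-valued maps revisited in the light of tame geometry. arXiv:0905.0373 (2009)
7. Hamada, N., Hayano, K., Ichiki, S., Kabata, Y., Teramoto, H.: Topology of Pareto sets of strongly convex problems. arXiv:1904.03615 (2019)
8. Mignot, F.: Contrôle dans les inéquations variationelles elliptiques. J. Funct. Anal. 22 (1976)
9. Drusvyatskiy, D., Lewis, A.S.: Generic nondegeneracy in convex optimization. arXiv:1005.1082 (2010)
10. Ewald, G., Larman, D.G., Rogers, C.A.: The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. Mathematika 17 (1970)
11. Fu, J.H.G., Pokorný, D., Rataj, J.: Kinematic formulas for sets defined by differences of convex functions. arXiv:1505.03388 (2015)
12. Kaufman, R.: On Hausdorff dimension of projections. Mathematika 15 (1968)
13. Phu, H.X., An, P.T.: Stable generalization of convex functions. Optimization 38 (1996)
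14. Barron, E.N., Goebel, R., Jensen, R.R.: Functions which are quasiconvex under linear perturbations. SIAM J. Optim. 22 (2012)
15. Bárány, I., Larman, D.G.: Convex bodies, economic cap coverings, random polytopes. Mathematika 35 (1988)
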